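# Convolution with a fixed distribution on the line can create either no modes or superlinearly many

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a probability distribution $\mu$ on $\mathbb R$, let $M_\mu(k)$ be the supremum of the number of modes of $\mu*g$ over smooth compactly supported densities $g$ with at most $k$ modes. We prove that either $M_\mu(k)=k$ for every $k$, or $M_\mu(k)\ge ck\log^2k$ for all large $k$, with $c>0$ absolute. In particular, a convolution that multiplies the number of modes by at most a constant is variation diminishing. The factor $\log^2k$ cannot be replaced by a power of $k$: for every $\varepsilon>0$, we construct a symmetric log-concave distribution of the second kind with $M_\mu(k)=O(k^{1+\varepsilon})$.

## 1. Introduction

Convolution smooths a density, but it need not simplify its shape. A non-degenerate distribution preserves unimodality exactly when it is log-concave [Ibr56], and two unimodal distributions can have a convolution with any number of modes [Sat93]. Arnal [Arn21] showed that a symmetric log-concave density and a symmetric bimodal density can also produce arbitrarily many modes. In his examples, both densities depend on the number of modes sought.

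At the other extreme, Schoenberg [Sch50] determined the distributions that never increase the number of sign changes of a function. We call them *Pólya distributions*. They include the normal, exponential and logistic laws. For a bounded number of sign changes or modes, the same question leads to total positivity of finite order (see [Kar68], and [Der25] for sequences).

These criteria decide whether new modes can appear, but not how many. To measure this, we fix $\mu$ and let
$$M_\mu(k)=\sup\{\text{number of modes of }\mu*g\}\in\mathbb N\cup\{\infty\},$$
where $g$ ranges over the smooth compactly supported densities with at most $k$ modes. Schoenberg's theorem leaves room for non-Pólya distributions that, say, at most double the number of modes. We show that there are none.

**Theorem 1.1.** *There is an absolute constant $c>0$ such that every probability distribution $\mu$ on $\mathbb R$ satisfies exactly one of the following:*

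1. *$\mu$ is a Pólya distribution, and $M_\mu(k)=k$ for all $k\geq1$;*
2. *$M_\mu(k)\ge ck\log^2k$ for all $k\ge k_0(\mu)$.*

*The bound in (2) remains true if only densities $g$ symmetric about $0$ are allowed.*

No moment or regularity condition is imposed on $\mu$. In terms of the number $S$ of sign changes, an inequality $S(\mu*h)\le C(S(h)+1)$ for all test functions $h$ therefore forces $S(\mu*h)\le S(h)$.

One might suspect that $M_\mu(k)$ is eventually infinite in the second case, or at least that it grows like some fixed power of $k$ greater than $1$. Neither is true in general.

**Theorem 1.2.** *For every $\varepsilon>0$, there is a non-Pólya distribution $\mu$ with a symmetric, log-concave, real-analytic density such that $M_\mu(k)\le C_\varepsilon k^{1+\varepsilon}$ for all $k\geq 1$.*

**Remark 1.3.** The discrete and continuous cases, which run parallel in [Arn21], differ here. Suppose that a mass function $p$ on $\mathbb Z$ has support of diameter $r$. Then the increments of $p*q$ have the same weak sign as those of $q$, except at $r$ points for each change of sign. Hence $p$ multiplies the number of modes by at most $r+1$, and Theorem 1.1 fails on $\mathbb Z$.

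As in Schoenberg's work, we test the convolution on polynomials. The new step is to multiply them by $1+\cos\tau x$, which costs no sign change and yields derivative bounds for ratios of values of the Laplace transform. Periodic mixing measures and Jensen's formula have been used to count the modes of Gaussian mixtures (see [KK20], [PW20]). Lemma 3.4(1) is in the spirit of [Ban53], and the reflection argument in Lemma 3.7 comes from [MS19] and [EF21].

Section 2 fixes definitions. Sections 3 and 4 prove Theorems 1.1 and 1.2, and are independent of each other.

## 2. Definitions

The number of *sign changes* $S(h)$ of a real function $h$ is the supremum of the $r$ for which there are $x_0<\dots<x_r$ with $h(x_{i-1})h(x_i)<0$ for all $i$. A smooth density $g$ that vanishes at infinity has $(S(g')+1)/2$ *modes*. This counts its peaks, a flat peak being counted once.

We write $D=d/dx$ and $s=\sigma+i\tau$. The *Laplace transform* of $f$ is $F(s)=\int e^{sx}f(x)\,dx$, so that $P(-D)f$ has transform $PF$ for any polynomial $P$.

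A distribution is *Pólya* if its Laplace transform on the imaginary axis is
$$e^{\alpha s^2+\beta s}\prod_j\frac{e^{-s/\lambda_j}}{1-s/\lambda_j},\qquad \alpha\ge0,\quad \beta,\lambda_j\in\mathbb R,\quad \sum\lambda_j^{-2}<\infty. \tag{2.1}$$
Point masses are included. Schoenberg's theorem says that these are exactly the $\mu$ with $S(\mu*h)\le S(h)$ for all bounded continuous $h$. We only use the fact that they have this property.

For a smooth real function $\kappa$, let $N_\kappa(k)$ be the supremum of $S(\kappa*h)$ over the finite combinations $h$ of point masses whose coefficients change sign at most $k$ times. Upper bounds on $S$ pass to pointwise limits, which gives the following facts.

* By Riemann sums, $S(\kappa*h)\le N_\kappa(S(h))$ for continuous $h$, whenever the convolution converges absolutely.
* By finite differences, a combination of $\delta_x,\dots,\delta_x^{(d-1)}$ may be treated as $d$ adjacent point masses. In particular, $S(P(-D)\kappa)\le N_\kappa(\deg P)$.
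* If $\kappa$ vanishes at infinity, then by adding $m$ distant translates of $h$,
$$mN_\kappa(j)\le N_\kappa(m(j+1)). \tag{2.2}$$

We use Harnack's inequality, the two-constants theorem, Jensen's formula and the Bernstein–Walsh estimates freely (see [Ran95]). We also need two other classical results.

* *Remez's inequality* [BE95]: if $Q$ is a polynomial of degree at most $j$ and $E$ is a measurable subset of an interval $I$, then $\sup_I|Q|\le(4|I|/|E|)^j\sup_E|Q|$.
* *Landau's theorem* [Wid41]: if $g$ has constant sign near $+\infty$, then the abscissa of convergence of $\int_0^\infty e^{sx}g(x)\,dx$, when finite, is a singular point.

## 3. The lower bound

Let $f$ be the convolution of $\mu$ with the standard normal density, let $F$ be its Laplace transform, and let $N=N_f$. Then
$$N(k)\le 2M_\mu(k)\qquad(k\ge3). \tag{3.1}$$
Indeed, suppose that $h$ has at most $k$ sign changes and $S(f*h)\ge r$. Mollify $h$, then add a positive bump far to the left and a negative bump far to the right. With suitable masses, this gives the derivative of a smooth compactly supported $g\ge0$ with $S(g')\le k+2$ and $S(f*g')\ge r$. So $g$ has at most $k$ modes, and $S(\mu*g')\ge r$ because the normal law is Pólya.

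Write $L=\log n$ and $\eta=1/50$. We call $n$ *good* if
$$N(3n)\le\varepsilon nL^2,$$
where $\varepsilon>0$ is an absolute constant chosen below. **Until the proof of Theorem 1.1, we assume that there are infinitely many good $n$.** In particular, $N(k)$ is finite for every $k$. Our goal is to show that $\mu$ is Pólya.

We first obtain exponential tails.

**Lemma 3.1.** *Let $\kappa$ be smooth, with $N_\kappa(k)<\infty$ for all $k$. Suppose that for some $m\ge0$ we have $\kappa(x)=O(|x|^m)$ at $-\infty$ and $\int_0^\infty x^m|\kappa|<\infty$. Then $\kappa$ and its derivatives decay exponentially at $+\infty$.*

*Proof.* The function $\kappa$ and its derivatives are eventually monotone, so it suffices to treat $\kappa$ itself. We may assume that it is positive and non-increasing on $[0,\infty)$. Then $x^m\kappa(x)\to0$.

For $y>0$, the ratio $r_y(x)=\kappa(x-y)/\kappa(x)$ crosses each level finitely often, so it has a limit in $[1,\infty]$ as $x\to\infty$. If one of these limits exceeds $1$, we are done. Suppose that they all equal $1$.

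Choose $0<x_1<y_1<x_2<\cdots$ inductively, and put $c_i=2\kappa(y_i)/\kappa(0)$. Take $y_i$ so large that $c_i\le2^{-i-3}$ and $c_i|r_{y_i}|\le2^{-i-2}$ at all earlier points. Take $x_{i+1}$ so large that $r_{y_i}\le2$ on $[x_{i+1},\infty)$. Since $c_ir_{y_i}(y_i)=2$, the function $\kappa-\sum_{i\le r}c_i\kappa(\cdot-y_i)$ is positive at $x_1,\dots,x_r$ and negative at $y_1,\dots,y_r$. As $r$ is arbitrary, this contradicts $N_\kappa(1)<\infty$. ∎

Applying this to $f$ and its reflection, we see that $F$ is analytic in a strip around the imaginary axis. Let $J$ be the largest open interval containing $0$ along which $F$ continues meromorphically. For $\sigma\in J$, let $d(\sigma)$ be the number of poles strictly between $0$ and $\sigma$. Poles and zeros are counted with multiplicity.

Crossing a pole costs only one sign change, in the following sense. Let $P$ be a real polynomial of degree $d$, let $g=P(-D)f$, and let $E$ be the fundamental solution of $P(-D)$ supported on $(-\infty,0]$. If $g*E$ converges absolutely, then
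$$N_{g*E}(k)\le N(k+d). \tag{3.2}$$
Indeed, $g*E*h$ is the limit as $R\to\infty$ of $g*(1_{[-R,\infty)}(E*h))=f*(h+h_R)$, where $h_R$ is a combination of $\delta_{-R},\dots,\delta_{-R}^{(d-1)}$. Note also that multiplying a kernel $\kappa$ by $e^{\sigma x}$ does not change $N_\kappa$.

**Lemma 3.2.** *The function $F$ is meromorphic in the strip $\sigma\in J$, with only real poles. If $\sigma\in J$ is not a pole, then $F(\sigma)\ne0$, and $F(\sigma+\cdot)/F(\sigma)$ is, near the imaginary axis, the Laplace transform of a smooth density $f_\sigma$. This density vanishes at infinity and satisfies $N_{f_\sigma}(k)\le N(k+d(\sigma))$. In particular,*
$$|F(\sigma+i\tau)|\le|F(\sigma)|. \tag{3.3}$$

*Proof.* Say $\sigma\ge0$. Let $P$ be the monic polynomial whose roots are the poles in $[0,\sigma]$, and let $g=P(-D)f$. The function $g$ and its derivatives have finitely many sign changes. By Landau's theorem, their Laplace transforms converge absolutely from $0$ up to the first pole beyond $\sigma$, or up to the end of $J$. So $PF$ is analytic in that strip and bounded in its closed substrips.

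The function $\kappa=e^{\sigma x}(g*E)=(e^{\sigma x}g)*(e^{\sigma x}E)$ has transform $F(\sigma+\cdot)$. It is integrable together with its derivatives, and $N_\kappa(k)\le N(k+d(\sigma))$ by (3.2). If $\kappa$ took both signs, sums of distant translates would give $N_\kappa(0)=\infty$. Hence $F(\sigma)=\int\kappa\ne0$, and we take $f_\sigma=\kappa/F(\sigma)$. ∎

We now study the ratios
$$G_\tau(\sigma)=\frac{F(\sigma+i\tau)}{F(\sigma)}.$$
For $\tau\neq0$, the function $G_\tau$ is analytic on $J$, is bounded by $1$ there, and vanishes at the poles of $F$. The next lemma is the main step.

**Lemma 3.3.** *If $\sigma\in J$ is not a pole, $\tau>0$ and $j\ge1$, then*
$$|G_\tau^{(j)}(\sigma)|\le\Big(\frac{8\pi(N_{f_\sigma}(j)+7j)}{\tau}\Big)^j.$$

*Proof.* Let $p=F(\sigma)F(\sigma-D)^{-1}x^j$, where power series in $D$ act on polynomials as finite sums. The function $h=p(x)(1+\cos\tau x)$ has at most $j$ sign changes, and
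$$f_\sigma*h=x^j+\operatorname{Re}\big(e^{-i\tau x}Q(x)\big),\qquad Q=G_\tau(\sigma-D)x^j.$$
The set $O=\{x:|Q(x)|>|x|^j\}$ consists of at most $2j+1$ intervals, and the total variation of $\arg Q$ on $O$ is at most $\pi j$. In each of these intervals, the sign of $f_\sigma*h$ alternates as $\arg Q-\tau x$ passes through consecutive multiples of $\pi$. Thus
$$\tau|O|/\pi-j-2(2j+1)\le N_{f_\sigma}(j),$$
so $|O|\le\ell:=\pi(N_{f_\sigma}(j)+7j)/\tau$. It follows that $|Q|\le\ell^j$ on half of $[-\ell,\ell]$. Remez's inequality gives $|G_\tau^{(j)}(\sigma)|=|Q(0)|\le(8\ell)^j$. ∎

Suppose that $n$ is large and good, $d(\sigma)\le n$ and $j\le n$. Then (2.2), with $m=\lfloor2n/(j+1)\rfloor$, gives $N_{f_\sigma}(j)\le(j+1)\varepsilon L^2$. Hence
$$|G_\tau^{(j)}(\sigma)|\le j!\,(C_0\varepsilon L^2/\tau)^j, \tag{3.4}$$
with $C_0$ absolute. This extends to poles by continuity. We combine it with two estimates on the propagation of smallness.

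**Lemma 3.4.** *There is an absolute $\delta\in(0,1)$ such that the following hold for large $n$ and $1\le X\le n^{2/3}$.*

1. *Let $\Gamma$ be smooth on a compact interval $I$, with $w\le|I|\le\delta Lw$. Suppose that $|\Gamma^{(j)}|\le j!\,w^{-j}$ for $0\le j\le n$, and that $\max|\Gamma|\ge e^{-X}$. Then $\max|\Gamma|\ge\exp(-Xn^\eta)$ on every subinterval of length $w/10$, and $\Gamma$ has at most $Xn^{2\eta}$ zeros in $I$.*
2. *Let $H$ be analytic in $|\sigma|\le a$, with $|H|\le e^X$ and $|H(0)|\ge e^{-X}$. For each $|\sigma|\le a/2$, there is $\tau\ge2\delta aL$ with $|H(\sigma+i\tau)|\ge\exp(-Xn^\eta)$.*

*Proof.* (1) Let $I_1,I_2$ be subintervals of length $w/10$ with a common point, and put $m_i=10^{-n}+\max_{I_i}|\Gamma|$. The Taylor polynomial of degree $n-1$ at that point is bounded by $2$ in the disc of radius $w/2$, and is within $10^{-n}$ of $\Gamma$ on $I_1\cup I_2$. The two-constants theorem gives $m_2\le4m_1^\gamma$, with $\gamma\in(0,1)$ absolute. Iterating at most $10\delta L+1$ times proves the first claim if $\delta$ is small.

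If a subinterval contains $r\le n$ zeros, the interpolation remainder formula gives $|\Gamma|\le10^{-r}$ on it. So it contains at most $Xn^\eta$ zeros, and the second claim follows.

(2) By Harnack's inequality along a chain of $O(1+\delta L)$ discs, the ray $\{\sigma+i\tau:\tau\ge2\delta aL\}$ has harmonic measure at least $cn^{-C\delta}$ at $0$ in the slit strip. The two-constants theorem gives the claim if $\delta$ is small. ∎

Let $K\ge2$ be an absolute constant, to be fixed after Lemma 3.7, and set $\varepsilon=\delta^2/(4KC_0)$. For any $a>0$, put
$$T=\delta aL,\qquad w=\frac{2Ka}{\delta L}.$$
For large good $n$, (3.4) becomes
$$|G_\tau^{(j)}(\sigma)|\le j!\,(2w)^{-j}\qquad(\tau\ge T,\ j\le n,\ d(\sigma)\le n). \tag{3.5}$$
Lemma 3.4(1) then applies on intervals of length between $a$ and $2Ka$.

To remove a finite set of poles $\lambda$ lying in $[-A,A]$, we multiply $F$ by
$$B(s)=\prod_\lambda\frac{s-\lambda}{s-\lambda+6A}. \tag{3.6}$$
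This factor satisfies $|B|\le1$ for $\sigma\ge-2A$.

**Lemma 3.5.** $J=\mathbb R$.

*Proof.* By symmetry, it suffices to rule out $b=\sup J<\infty$.

*There are finitely many poles in $[0,b)$.* Put $a=b/4$, and choose $\sigma_0\in[b/3,b/2]$ that is not a pole. Remove the poles in $[0,3b/4]$ by (3.6), with $A=b$, and apply Lemma 3.4(2) around $\sigma_0$. For large good $n$, we obtain $\tau\ge T$ with $|G_\tau(\sigma_0)|\ge\exp(-n^{2\eta})$. Suppose that there were an $n$-th pole $b'$ in $[0,b)$. Then $G_\tau$ would have at least $n/2$ zeros in $[\sigma_0,b']$, contradicting (3.5) and Lemma 3.4(1).

Fix such $n$ and $\tau$. Since $d$ is bounded on $[0,b)$, Lemma 3.3 shows that every $G_{\tau'}$ with $\tau'>0$ extends smoothly to $b$. By Lemma 3.4(1), $G_\tau$ vanishes to order less than $n$ there. So $|G_\tau(\sigma)|\ge c(b-\sigma)^n$ near $b$.

*The function $1/F$ is smooth up to $b$.* Let $P$ be the monic polynomial whose roots are the poles in $[0,b)$. Put $F_1=PF$ and $g_j=(-D)^j(e^{bx}P(-D)f)$. Then
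$$(s-b)^jF_1(s)=\int g_j(x)e^{(s-b)x}dx\qquad(0\le\sigma<b).$$
Since $g_j$ has constant sign near $+\infty$,
$$|s-b|^j|F_1(s)|\le(b-\sigma)^j|F_1(\sigma)|+C_j.$$
Taking $j=n+1$ and the fixed $\tau$ gives $F_1(\sigma)=O((b-\sigma)^{-n})$. Taking $j=0$ then gives the same bound for $F_1(s)$ in the whole strip.

By Cauchy's estimates, the derivatives of $(\sigma-b)^jF_1(\sigma)$ of order at most $j-n$ are bounded near $b$. By monotone convergence, $g_j$ has finite absolute moments up to that order. As $j$ is arbitrary, $F$ is smooth up to the line $\sigma=b$, except possibly at $b$ itself. By uniqueness of Fourier transforms, $F(b+i\tau')\ne0$ for some $\tau'>0$. Therefore $1/F(\sigma)=G_{\tau'}(\sigma)/F(\sigma+i\tau')$ is smooth up to $b$. By the bound on $F_1$, it vanishes there to a finite order $m\ge0$.

*Continuation past $b$.* Put $\tilde P=(s-b)^mP$. Then $\tilde PF$ is smooth on $[0,b]$, so $g_m$ has all absolute moments. Let $E$ be the fundamental solution of $\tilde P(-D)$ supported on $(-\infty,0]$, and put $\kappa=g_m*(e^{bx}E)$. This function has polynomial growth at $-\infty$ and all absolute moments on $[0,\infty)$. By (3.2), $N_\kappa(k)<\infty$ for all $k$. Lemma 3.1 shows that $g_m=\tilde P(b-D)\kappa$ decays exponentially. So $\tilde PF$ continues analytically past $b$, a contradiction. ∎

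It remains to control the size of $F$. We say that $\mathcal P(a,X)$ holds if there are $\sigma_-\in[-2a,-a]$ and $\sigma_+\in[a,2a]$ with
$$d(\sigma_\pm)\le X,\qquad|F(\sigma_\pm)|\le e^X.$$
Fix $a_0>0$ such that $[-2a_0,2a_0]$ contains no pole, and fix $R\ge1$. In the next two lemmas, $a_0\le a\le RL$, and $n$ is good and large in terms of $\mu$ and $R$.

Suppose that $\mathcal P(a,X)$ holds and that $B$, with $2a\le A\le2Ka$, removes $r$ poles, including all those in $[\sigma_-,\sigma_+]$. Then $H=BF$ is bounded in the corresponding strip. By (3.3) and the maximum principle, and by evaluating $B(0)$,
$$|H|\le e^X\ \text{ for }|\sigma|\le a,\qquad|H(0)|\ge e^{-rL}. \tag{3.7}$$

The first lemma widens the strip at the cost of a worse bound. The second recovers the original bound in a narrower strip.

**Lemma 3.6.** *$\mathcal P(a,n^{1/4})$ implies $\mathcal P(Ka,n^{1/2})$.*

*Proof.* Put $X=n^{1/4}$ and $A=2Ka$. First remove only the poles in $[\sigma_-,\sigma_+]$. By (3.7) and Lemma 3.4(2), some $\tau\ge T$ satisfies $|G_\tau(0)|\ge\exp(-Xn^{2\eta})$. Apply Lemma 3.4(1) on $[0,b]$, where $b$ is the smaller of $A$ and the $n$-th positive pole. This interval contains at most $Xn^{4\eta}$ poles, and so $b=A$. The same holds on $[-A,0]$.

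Now let $B$ remove all the poles in $[-A,A]$, and let $H=BF$. Lemma 3.4(2) gives $\tau_0\ge2T$ with $|H(i\tau_0)|\ge\exp(-Xn^{6\eta})$. Put $Y=Xn^{9\eta}$ and
$$\chi(\tau)=e^{-Y\tau^2/a^2}\,\frac{\sin(Y\tau/a)}{\pi\tau},\qquad Z(\sigma)=\int_{\mathbb R} H(\sigma+i\tau)\chi(\tau-\tau_0)\,d\tau.$$
Write the sine as two exponentials and move the contours by $\pm ia/2$. This gives
$$Z(0)=H(i\tau_0)+O(e^{X-Y/4}).$$
For $|\sigma|\le A$, move the contour to the imaginary axis, where $|H|\le1$. This gives
$$|Z(\sigma)|\le\|\chi(\cdot+i\sigma)\|_1\le\sqrt Y\,e^{6K^2Y}.$$

Consider
$$\Gamma(\sigma)=Y^{-1/2}\int_T^\infty B(\sigma+i\tau)G_\tau(\sigma)\chi(\tau-\tau_0)\,d\tau.$$
Since $\|\chi\|_1\le\sqrt Y$, (3.5) and Cauchy's estimates for $B$ give $|\Gamma^{(j)}|\le j!\,w^{-j}$ on $[-A,A]$ for $j\le n$. Since $|BG_\tau|\le1$, the Gaussian tail of $\chi$ gives
$$|\Gamma-Y^{-1/2}Z/F|\le e^{-Y}.$$
Thus $|\Gamma(0)|\ge\exp(-Xn^{7\eta})$. By Lemma 3.4(1), each of the intervals $\pm[Ka,2Ka]$ contains a point where $|\Gamma|\ge\exp(-Xn^{8\eta})\ge2e^{-Y}$. At such a point, $|F|\le e^{7K^2Y}\le\exp(n^{1/2})$. ∎

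**Lemma 3.7.** *Assume $\mathcal P(a,n^{1/2})$, and put $t=a/(100L)$ and $U=\log|F|$. Then $F(\sigma+iy)\ne0$ for $|\sigma|\le a/2$ and $|y|\le10t$, and*
$$U(\sigma+iy')\le U(\sigma+iy)+1/n\qquad(|\sigma|\le a/4,\ 0\le y\le y'\le5t). \tag{3.8}$$
*Moreover, $\mathcal P(\theta a,n^{1/4})$ holds, where $\theta\in(0,1/20]$ is absolute and independent of $K$.*

*Proof.* Put $X=n^{1/2}$ and $A=2a$. Let $B$ remove the poles in $[\sigma_-,\sigma_+]$, and let $H=BF$.

*A lower bound for $F$.* Fix $|\sigma|\le a/2$ and $0<|y|\le10t$. By Lemma 3.4(2), there is $\tau_1\ge2T$ with $|F(\sigma+i\tau_1)|\ge\exp(-Xn^{2\eta})$. Put $\tau=\tau_1-y$, and let $Q$ be the Taylor polynomial of $G_\tau$ at $\sigma$ of degree $n-1$. By (3.5), $|Q|\le2$ in the disc $|s-\sigma|\le50t$. In that disc, the function
$$B(s)F(s+i\tau)-Q(s)H(s)$$
is analytic and vanishes to order $n$ at $\sigma$. It is bounded by $3e^{3X}$, because $|B(s+i\tau)|\ge2^{-2X}$. Schwarz's lemma and the bound $|B(\sigma+iy)|\ge(|y|/8A)^{2X}$ give
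$$|F(\sigma+i\tau_1)|\le2|F(\sigma+iy)|+3e^{3X}\Big(\frac{|y|}{50t}\Big)^n\Big(\frac{8A}{|y|}\Big)^{2X}.$$
The last term is at most $e^{-n}$. Hence, throughout the rectangle,
$$-n^{0.6}\le U(\sigma+iy)\le X+2X\log(8A/|y|).$$

*Reflection.* For $0<r\le5t$, consider $U(\sigma+i(2r-y))-U(\sigma+iy)$ on the rectangle $|\sigma|\le a/2$, $0\le y\le r$. This function is harmonic inside. It is zero on the top side, non-positive on the bottom side by (3.3), and at most $n\log(a/r)$ on the vertical sides. For $|\sigma|\le a/4$ it is therefore at most $Cn\log(a/r)e^{-\pi a/(4r)}\le1/n$, since $a/r\ge20L$. This proves (3.8).

*The improved bound.* By (3.8) and the symmetry of $U$, the superharmonic function
$$\Theta(s)=1+U(s)-U(s+2it)$$
is positive for $|\sigma|\le a/4$ and $|y|\le t$. Let $iy_0$ be the first zero of $F$ on the positive imaginary axis, with $y_0=\infty$ if there is none. Then $3t\le\min(R,y_0/2)$. So $U$ and its gradient are bounded on $[0,3it]$ in terms of $\mu$ and $R$, and $\Theta(0)=O(1)$.

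The mean value inequality at $0$, followed by Harnack's inequality along $y=t/2$, gives $\Theta(\sigma+it/2)\le Ce^{C|\sigma|/t}\Theta(0)$. For a small absolute $\theta$, we get
$$\Theta(\sigma+it/2)\le n^\eta,\qquad|\nabla\Theta(\sigma+it/2)|\le Cn^\eta/t\qquad(|\sigma|\le3\theta a).$$
Each pole within $t/2$ of $\sigma$ contributes at least an absolute constant to $\Theta(\sigma+it/2)$, through its Green function. So $d(\pm2\theta a)=O(Ln^\eta)$.

The average $\bar U(\sigma)=\frac1{2t}\int_{t/2}^{5t/2}U(\sigma+iy)\,dy$ satisfies $\bar U''=\partial_y\Theta(\sigma+it/2)/(2t)$, because $U$ is harmonic there. Integrating twice gives $\bar U=O(L^2n^\eta)$ for $|\sigma|\le2\theta a$. By (3.8),
$$U(\sigma+2it)\le U(\sigma+it/2)+1\le U(\sigma+5it/2)+n^\eta\le\bar U(\sigma)+n^\eta+1.$$
Finally, $\Theta(\sigma+it/2)$ is at least a constant times the minimum of $\Theta$ on $[\sigma-t/2,\sigma+t/2]$. So each of the intervals $\pm[\theta a,2\theta a]$ contains a point where $\Theta=O(n^\eta)$. At that point, $U=O(L^2n^\eta)\le n^{1/4}$. ∎

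We fix $K=2/\theta$. This determines the absolute constant $\varepsilon$.

*Proof of Theorem 1.1.* Using $k$ distant bumps, we see that $M_\mu(k)\ge k$ for every $\mu$. Equality holds for Pólya distributions, by Schoenberg's theorem applied to $g'$.

Now suppose that $M_\mu(k)\le(\varepsilon/7)k\log^2k$ for infinitely many $k$. By (3.1), the corresponding $n=\lfloor k/3\rfloor$ are good once $k$ is large, so the preceding lemmas apply.

Fix $R$, and let $n$ be large and good. Then $\mathcal P(a_0,n^{1/4})$ holds. By Lemmas 3.6 and 3.7,
$$\mathcal P(a,n^{1/4})\Longrightarrow\mathcal P(Ka,n^{1/2})\Longrightarrow\mathcal P(2a,n^{1/4})\qquad(a_0\le a\le RL/K).$$
By induction, $\mathcal P(a,n^{1/2})$ holds for some $a\in[RL/2,RL]$. For this $a$, Lemma 3.7 applies with $t\ge R/200$. Let $n\to\infty$ and then $R\to\infty$. We conclude that $F$ has no zeros and that $|F(\sigma+iy)|$ is non-increasing in $y>0$.

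Thus the real meromorphic function $F'/F$ has non-negative imaginary part in the upper half-plane. The Nevanlinna representation of such functions (see [Lev80, Ch. VII]) reads
$$\frac{F'(s)}{F(s)}=2\alpha s+\beta+\sum_j\Big(\frac1{\lambda_j-s}-\frac1{\lambda_j}\Big),\qquad\alpha\ge0,\quad\sum\lambda_j^{-2}<\infty,$$
where the $\lambda_j$ are the poles of $F$. So $F$ has the form (2.1), and $|F(i\tau)|=e^{-(\alpha+o(1))\tau^2}$. Since $|F(i\tau)|\le e^{-\tau^2/2}$, we have $\alpha\ge1/2$. Dividing by $e^{s^2/2}$ shows that $\mu$ is Pólya.

For the last assertion, suppose that $\mu*g$ has at least $r$ modes. The symmetric density $\frac12(g(x-b)+g(-x-b))$ has the same property for large $b$, and has twice as many modes as $g$. So it suffices to decrease $c$. ∎

## 4. The nearly linear example

The notation of Section 3 is no longer in force. Fix $q\ge100$ with $q\equiv2\pmod4$, and put $p=q/(q-1)$. The constants $c,C$ may depend on the kernel, but not on $k$ or on the function being convolved.

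Our density is a convolution $\Lambda*\kappa$. The factor $\Lambda$ is Pólya, and limits how fast a function with $k$ sign changes can vary. The factor $\kappa$ is chosen so that multiplying it by a polynomial can be imitated by a differential operator of only slightly larger order.

We build $\kappa$ from the Mittag-Leffler function
$$F_1(s)=E_{2/q}(s^2)=\sum_{j\ge0}\frac{s^{2j}}{\Gamma(1+2j/q)}.$$
We use two classical facts about it (see [GKMR14]). First, $F_1$ is the Laplace transform of a continuous, strictly positive, even density $\kappa_1$, the symmetrized M-Wright density of index $1/q$. Second,
$$F_1(s)=\tfrac q2e^{s^q}1_\Sigma(s)+O\big((1+|s|)^{-2}\big),\qquad\Sigma=\{|\arg(\pm s)|\le3\pi/(4q)\}.$$

For $\delta>0$, put
$$F(s)=F_1(s)e^{\delta s^q},\qquad\Phi(s)=(1+\delta)s^q,\qquad V(y)=\max_\sigma(\sigma y-\Phi(\sigma))=c_V|y|^p.$$
We extend $V$ analytically to the right and left half-planes. Differentiating the series gives
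$$F'=\Phi'F+\rho(s)e^{\delta s^q}, \tag{4.1}$$
where $\rho$ is a real polynomial of degree less than $q$.

**Lemma 4.1.** *For small $\delta>0$, $F$ is the Laplace transform of an even density $\kappa$ that extends to an entire function. We have $|F|\asymp|e^\Phi|$ in some strip $|\tau|\le2c_1$, and*
$$|F(\sigma+i\tau)|\le Ce^{\Phi(\sigma)-c\tau^q}, \tag{4.2}$$
$$\kappa(y)\ge\frac{c\,e^{-V(y)}}{1+|y|},\qquad|\kappa(y+it)|\le Ce^{-V(y)+C|t|^p}, \tag{4.3}$$
$$|\kappa(z)|\le C|e^{-V(z)}|\quad\text{for }|\arg z|\le c. \tag{4.4}$$

*Proof.* Since $q\equiv2\pmod4$, we have $\operatorname{Re}s^q\le C\sigma^q-\tau^q/2$ everywhere. Hence, uniformly for small $\delta$,
$$F(s)=\tfrac q2e^{\Phi(s)}1_\Sigma(s)+O\big((1+|s|)^{-2}e^{\sigma^q/2-\delta\tau^q/2}\big). \tag{4.5}$$
In $\Sigma$ we also have $\operatorname{Re}s^q\le\sigma^q-c\tau^2\sigma^{q-2}$. These two estimates give (4.2). Define
$$\kappa(z)=\frac1{2\pi}\int F(\sigma+i\tau)e^{-(\sigma+i\tau)z}d\tau,$$
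which does not depend on $\sigma$. Choosing $\sigma=V'(y)$ gives the upper bound in (4.3). On the same line, Laplace's method gives
$$\kappa(y)\sim\tfrac q2(2\pi\Phi''(\sigma))^{-1/2}e^{-V(y)}\qquad(|y|\to\infty),$$
uniformly for small $\delta$. Also, $\kappa\to\kappa_1$ uniformly as $\delta\to0$. We can therefore fix $\delta>0$ for which $\kappa>0$, and the lower bound in (4.3) follows. Then $F>0$ on $\mathbb R$, which together with (4.5) gives $|F|\asymp|e^\Phi|$ in a thin strip.

For (4.4), take $z$ large and integrate on the vertical line through the saddle point $s_0=V'(z)$. For a small constant $c'$, the function $\tau\mapsto\operatorname{Re}(\Phi(s)-sz)$ has second derivative at most $-c\sigma^{q-2}$ on $|\tau|\le c'\sigma$. Its maximum there is $-\operatorname{Re}V(z)$, attained at $s_0$. So this part of the main term contributes $O(|e^{-V(z)}|)$. The rest of the main term and the error in (4.5) are at most $Ce^{\Phi(\sigma)-c(\sigma^q+\tau^q)}$. Their contribution is smaller if $|\arg z|$ is small enough. ∎

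Let $\Lambda(x)=\lambda/(2\pi\cosh(\lambda x/2))$, with $0<\lambda\le1/2$. Its Laplace transform is $1/\cos(\pi s/\lambda)$, so it is Pólya. The density
$$f=\Lambda*\kappa$$
is even and real-analytic. It is not Pólya, because its Fourier transform decays faster than every Gaussian.

To check log-concavity, put $\psi=-(\log\Lambda)''$, so that $0<\psi\le\lambda^2/4$. Translation by $y$ changes $\Lambda$ and $\psi$ by a factor of at most $e^{\lambda|y|}$. If $Y$ has density proportional to $\Lambda(x-y)\kappa(y)$, then
$$(\log f)''(x)=-\mathbb E\,\psi(x-Y)+\operatorname{Var}\big((\log\Lambda)'(x-Y)\big)\le-c\psi(x)+C\psi(x)^2,$$
with $c,C$ independent of $x$ and $\lambda$. We fix $\lambda$ so small that $f$ is log-concave.

Now let $k$ be a large power of $2$. Let $h\not\equiv0$ be continuous and compactly supported, with $S(h)\le k$. Put
$$w=\Lambda*h,\qquad u=\kappa*w=f*h.$$
The function $w$ is analytic and has at most $k$ sign changes. We must count the real zeros of $u$.

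**Lemma 4.2.** *For $x\in\mathbb R$ and $|\operatorname{Im}z|\le1$,*
$$|w(z)|\le e^{Ck(\log k+|z-x|)}\max_{[x,x+1]}|w|.$$

*Proof.* We may take $x=0$. Write $w(z)=e^{\lambda z/2}W(e^{\lambda z})$, where $W(t)=\int d\nu(v)/(t+v)$ for a signed measure $\nu$ on $(0,\infty)$. There is a polynomial $P$ of degree $r\le k$, with only positive roots, such that $P\nu\ge0$.

Put $t_i=e^{\lambda i/k}$ for $0\le i\le r$, and let $\ell_i$ be the Lagrange basis for $t_1,\dots,t_r$. Partial fractions give
$$P(-t)W(t)=\sum_{i=1}^r\ell_i(t)P(-t_i)W(t_i)+E(t)\prod_{i=1}^r(t_i-t),\qquad E(t)=\int\frac{P(v)\,d\nu(v)}{(t+v)\prod_{i=1}^r(t_i+v)}.$$
Taking $t=t_0=1$ gives $E(1)\le k^{Ck}|P(-1)|\max_i|W(t_i)|$.

For $\operatorname{Re}t>0$, put $b=2(|t|+1/|t|)$. Then $|t+v|\ge(1+v)/b$ for $v>0$. So $|E(t)|\le bE(1)$ and $|P(-t)|\ge b^{-r}|P(-1)|$. The identity now gives $|W(t)|\le(kb)^{Ck}\max_i|W(t_i)|$. ∎

We compare $u$ with the majorant
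$$U(x)=\max_y e^{-V(x-y)}|w(y)|.$$
Put $\Delta=k^{4q}$ and $\zeta=k^{8/q}$. Lemma 4.2 implies
$$e^{-V(x-y)}|w(y)|\le e^{-k^3|x-y|}U(x)\quad(|x-y|\ge\Delta),\qquad\int e^{-V(x-y)}|w(y)|\,dy\le k^CU(x). \tag{4.6}$$

**Lemma 4.3.** *Let $1\le m\le k$ and $l=\lceil m\zeta^5\rceil$. Let $P$ be monic of degree at most $m$, with all roots in $[-\Delta,\Delta]$. There are a real polynomial $Q$ with $|Q(s)|\le(C(1+|s|))^{3ql}$ and a weight $\omega$ such that, for $|y|,|y'|\le\Delta+1$:*

1. *$|Q(-D)\kappa(y)-P(y)\omega(y)|\le e^{-cm\zeta}\omega(y)$;*
2. *$k^{-C}e^{-V(y)}\le\omega(y)\le k^{Cl}e^{-V(y)}$;*
3. *$\omega(y')\le k^Ce^{k^C|y-y'|}\omega(y)$.*

*Proof.* Note that $l\le k^{3/2}$. Put $\beta=m\zeta^2$ and $R=\Phi'(\zeta)\ge k^7$. Let $G$ be the convolution of $\kappa$ with the centered normal density of variance $2\beta$. We take
$$\omega(y)=G(y)1_{\{|y|\le R\}}+(y/k^5)^{2l}\kappa(y).$$

*Properties (2) and (3).* Let
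$$V_\beta(y)=\max_\sigma(\sigma y-\Phi(\sigma)-\beta\sigma^2)=\min_t\big(V(y-t)+t^2/(4\beta)\big).$$
For $|y|\le R$, the maximum is attained at some $|\sigma|\le\zeta$, and $V-\beta\zeta^2\le V_\beta\le V$. On that interval, (4.2) and (4.3) give $k^{-C}e^{-V_\beta}\le G\le Ce^{-V_\beta}$. So $\omega$ is within a factor $k^C$ of the maximum of $e^{-V_\beta}1_{\{|y|\le R\}}$ and $(y/k^5)^{2l}e^{-V}$. The first term is the larger for $|y|\le k^5$, and the second is the larger at $|y|=R$. Hence the logarithm of this maximum is $k^C$-Lipschitz, and (2) and (3) follow.

We prove (1) with $Q=Q_1+Q_2$, one polynomial for each term of $\omega$.

*The first term.* The transform of $PG$ is $e^{\beta s^2}W(s)$, where $W=P(\partial_s+2\beta s)F$. Apply Cauchy's estimates on discs of radius $k^{-C}$, together with Lemma 4.1. For $|\sigma|\le3\zeta$, we get
$$|W|\le k^{Cm}e^{\Phi(\sigma)-c\tau^q},\qquad\text{and}\qquad|W/F|\le k^{Cm}\ \text{ if }|\tau|\le c_1.$$
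Let $\Psi$ be the partial sum of degree $n=\lceil m\zeta^2\rceil$ of the Chebyshev series of $W/F$ on $[-2\zeta,2\zeta]$. The Bernstein–Walsh estimates give $|\Psi(s)|\le k^{Cm}(C(1+|s|))^n$ everywhere. For $|\sigma|\le\zeta$, they also give
$$|\Psi-W/F|\le e^{-cm\zeta}\ \ (|\tau|\le c_1/4),\qquad|\Psi|\le k^{Cm}e^{Cm\zeta|\tau|}\ \ (\tau\in\mathbb R).$$
When $|\tau|\ge c_1/4$, the factor $e^{-\beta\tau^2}$ absorbs this growth. Therefore, for $|\sigma|\le\zeta$ and all $\tau$,
$$|e^{\beta s^2}(\Psi F-W)|\le e^{-cm\zeta}e^{\Phi(\sigma)+\beta\sigma^2-c\tau^q}. \tag{4.7}$$

Put $Q_1=\Psi\sum_{j<l}(\beta s^2)^j/j!$. The sum differs from $e^{\beta s^2}$ by at most $(e|s|^2/\zeta^3)^le^{\beta\sigma^2}$. For $|\tau|\le\zeta$, the first factor is at most $(2e/\zeta)^l$. For $|\tau|>\zeta$, both that factor and $\Psi$ are absorbed by $e^{-c\tau^q}$, because $\zeta^q=k^8$. Hence $Q_1F-e^{\beta s^2}W$ also satisfies the bound in (4.7). Laplace inversion, with the best $\sigma$, gives
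$$|Q_1(-D)\kappa-PG|\le e^{-cm\zeta}G\qquad(|y|\le R).$$
For $R<|y|\le\Delta+1$, we use $|Q_1(s)|\le(C(1+|s|))^{3l}$ and invert on the line $\sigma=V'(y)$:
$$|Q_1(-D)\kappa(y)|\le\big(C|y|^{1/(q-1)}\big)^{3l}e^{-V(y)}\le e^{-l}(y/k^5)^{2l}\kappa(y).$$

*The second term.* By (4.1) and induction, $F^{(j)}=H_jF+\tilde H_je^{\delta s^q}$. Here $H_j$ and $\tilde H_j$ are real polynomials of degree at most $qj$, whose coefficients have absolute sum at most $(Cj)^j$. So the transform of $P(y)(y/k^5)^{2l}\kappa(y)$ is $Q_2F+\tilde Qe^{\delta s^q}$. Both $Q_2$ and $\tilde Q$ have degree at most $q(2l+m)$, and their coefficients have absolute sum at most $k^{Cm}(Cl/k^5)^{2l}$. Since $|e^{\delta s^q}|\le e^{\sigma^q/2-\delta\tau^q/2}$,
$$|\tilde Qe^{\delta s^q}|\le k^{Cm}(Cl^2/k^5)^{2l}e^{\Phi(\sigma)-c\tau^q}\le e^{-l}e^{\Phi(\sigma)-c\tau^q}.$$
By inversion, $Q_2(-D)\kappa$ differs from $P(y)(y/k^5)^{2l}\kappa$ by at most $Ce^{-l}e^{-V}$. Adding the estimates proves (1). ∎

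For $A>0$, let $I(x,A)$ be the convex hull of
$$\{y:e^{-V(x-y)}|w(y)|\ge e^{-A}U(x)\}.$$
The next lemma says that a large cancellation in $u$ near $x$ requires many sign changes of $w$ in this interval.

**Lemma 4.4.** *Let $1\le m\le k$ and $A=m\zeta^6$. If $I(x,A)$ contains at most $m$ sign changes of $w$, then*
$$\max_{|z-x|\le1/\Delta}|u(z)|\ge e^{-A}U(x).$$
*If it contains none, then $u(x)\ne0$.*

*Proof.* By (4.6), $I=I(x,A)$ lies within $\Delta$ of $x$. Choose $P$ as in Lemma 4.3 such that $P(x-y)w(y)$ has constant sign on $I$, and take the corresponding $Q$ and $\omega$.

Let $\Omega$ be the maximum of $\omega(x-y)|w(y)|$ over $|x-y|\le\Delta+1$, attained at $y_0$. By property (2), $\Omega\ge k^{-C}U(x)$, and this product is at most $e^{-A/2}\Omega$ outside $I$. In particular, $y_0\in I$.

By property (3), $|w(y)|\le k^Ce^{k^C|y-y_0|}|w(y_0)|$ for real $|y-y_0|\le1$. By Lemma 4.2, $|w|\le e^{k^C}|w(y_0)|$ in the unit disc around $y_0$. Apply the two-constants theorem in that disc, slit along an interval of length $k^{-C}$ centered at $y_0$. It gives $|w|\le k^C|w(y_0)|$ in a smaller disc, of radius $k^{-C'}$. By Cauchy's estimate, $|w|\ge|w(y_0)|/2$ on an interval of length $k^{-C''}$ around $y_0$.

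On that interval $\omega(x-y)|w(y)|\ge k^{-C}\Omega$, so the interval lies in $I$. On half of it, $|P(x-y)|\ge k^{-Cm}$. Hence
$$\Big|\int_IP(x-y)\omega(x-y)w(y)\,dy\Big|\ge k^{-Cm}\Omega.$$
This integral differs from $Q(-D)u(x)$ by three errors.

* The error in property (1) contributes at most $k^Ce^{-cm\zeta}\Omega$.
* The range $|x-y|\le\Delta+1$, $y\notin I$, contributes at most $k^{Cm}e^{-A/2}\Omega$.
* The range $|x-y|>\Delta+1$ contributes at most $e^{-k^3}U(x)$. This follows from (4.6) and the bound $|Q(-D)\kappa(y)|\le(Cl(1+|y|))^{Cl}e^{-V(y)}$, obtained by inversion.

All three are negligible, so $|Q(-D)u(x)|\ge k^{-Cm}U(x)$. Cauchy's estimates bound the left side by $k^{Cl}\max_{|z-x|\le1/\Delta}|u(z)|$. Since $l\log k=o(A)$, the first claim follows. For the second, repeat the argument with $P=Q=1$ and $\omega=\kappa$. ∎

*Proof of Theorem 1.2.* We sort the real zeros of $u$ into classes and count each class by Jensen's formula.

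*The classes.* For a real zero $x$, let $m\in\{1,2,4,\dots,k\}$ be the least value such that $I(x,m\zeta^6)$ contains at most $m$ sign changes of $w$. This interval contains at least $\lceil m/2\rceil$ consecutive sign changes, by minimality if $m>1$ and by Lemma 4.4 if $m=1$. Mark every $\lceil m/2\rceil$-th sign change of $w$. There are at most $2k/m$ marked points, and the interval contains one of them.

Fix $m$ and a marked point, which we translate to $0$, and put $A=m\zeta^6$. Let $Z\subset[-\Delta,\Delta]$ be the set of zeros $x$ with this value of $m$ and with $0\in I(x,A)$. It is finite because $u$ is entire and non-zero. We claim that
$$|Z|\le CA\log k. \tag{4.8}$$

*The majorant varies little on a class.* Let $x_-\le x_+$ be the extreme points of $Z$. Put
$$g_y(x)=V(x)-V(x-y),\qquad U_\pm(x)=\max_{\pm y\ge0}e^{g_y(x)}|w(y)|,\qquad\tilde U=e^VU=\max(U_+,U_-).$$
Since $V$ is convex, $U_+$ is non-decreasing and $U_-$ is non-increasing. On $Z$, both are at least $e^{-A}\tilde U$. For $x\in Z$ and $x'\in[x_-,x_+]$, we get
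$$U_+(x')\le U_+(x_+)\le e^AU_-(x_+)\le e^A\tilde U(x),$$
and likewise for $U_-$. Thus
$$\tilde U(x')\le e^A\tilde U(x). \tag{4.9}$$

*A bound in complex discs.* There is a constant $C_1\ge1$ such that, for $x\ge1$, $|z-x|\le r\le x/(2C_1)$ and all real $y$,
$$|e^{V(z)}\kappa(z-y)|\le C\max_\pm e^{g_y(x\pm C_1r)}. \tag{4.10}$$
To see this, put $\gamma=|y|(x+|y|)^{p-2}$. The left side is at most $C\exp(g_y(x)+Cr\gamma)$, with $C$ independent of $C_1$ once $C_1$ is large. For $|y|\le x/2$, this follows from (4.4) and the bound $|g_y'|\le C\gamma$ in the disc. For $|y|>x/2$, it follows from (4.3) and $\gamma\asymp|y|^{p-1}$. On the other hand, $g_y$ is monotone on $[x/2,2x]$, with $|g_y'|\ge c\gamma$. So (4.10) holds for large $C_1$. By symmetry, the same is true for $x\le-1$.

*Counting.* For $x\in Z$, put
$$r=\frac{\min(1+|x|,\ x-x_-,\ x_+-x)}{4C_1}.$$
There are three cases.

* If $r\ge4/\Delta$ and $|x|\ge1$, then (4.6), (4.9) and (4.10) give $|e^Vu|\le k^Ce^A\tilde U(x)$ in the disc $|z-x|\le r$.
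* If $r\ge4/\Delta$ and $|x|<1$, then (4.3), (4.6) and (4.9) give $|u|\le k^Ce^AU(x)$ in that disc.
* If $r<4/\Delta$, then (4.3) and (4.6) give $|u|\le k^CU(x)$ in the disc of radius $4/\Delta$.

In each case, Lemma 4.4 supplies a point within $1/\Delta$ of $x$ at which the function is at least $e^{-CA}$ times its bound. By Jensen's formula, $u$ has $O(A)$ zeros within distance $\max(r/4,1/\Delta)$ of $x$.

This distance is at least $1/\Delta$, and at least a constant times the distance from $x$ to $\{0,x_-,x_+\}$. Decomposing dyadically around these three points, we cover $Z$ by $O(\log\Delta)=O(\log k)$ such intervals. This proves (4.8).

Summing over the marked points and over $m$, we find that $u$ has at most
$$\sum_m\frac{2k}m\cdot Cm\zeta^6\log k\le Ck^{1+48/q}\log^2k$$
real zeros. Choose $q>48/\varepsilon$, and take $h=g'$ for a smooth compactly supported density $g$. The distribution $\mu$ with density $f$ then satisfies $M_\mu(k)\le Ck^{1+\varepsilon}$ for large $k$, and hence for all $k$ by monotonicity. ∎

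**Remark 4.5.** We have not determined the slowest possible growth of $M_\mu$ among non-Pólya distributions. In particular, we do not know whether one of them satisfies $M_\mu(k)=O(k\log^2k)$.
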